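# Deviation exponents for Florens-Zmirou estimators: local time and capacity.

Claude

*Autonomous unpublished manuscript*

## Definition of the estimators and of the risk.

Fix $0<m<M$ and $x_0\in\mathbb R$. Let $\Theta$ consist of all $\sigma\in C^1(\mathbb R)$ with $m\le\sigma\le M$ and $|\sigma'|\le M$. Let $\Theta^*$ consist of the pairs $(\sigma,b)$ with $\sigma\in\Theta$ and $b$ measurable, $|b|\le M$. The solution of
$$dX_t=b(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x_0,$$
is sampled at the times $t_n=n\Delta$, $0\le n\le N$, where $\Delta=1/N$. We denote the sample by $\mathbf X$ and estimate $\sigma(0)$. For a weight $g\ge0$ put
$$\hat\sigma_g^2=\frac{\sum_{n<N}g(X_{t_n})\,\Delta^{-1}(X_{t_{n+1}}-X_{t_n})^2}{\sum_{n<N}g(X_{t_n})},\qquad \frac00=0.$$
The weight $\mathbf 1_{(-h,h)}$ gives the estimator $\hat\sigma_{FZ}$ of [Florens-Zmirou, 1993].

Let $L$ be the continuous occupation density of $(X_t)_{t\le1}$. For fixed $\nu>0$ set $\mathcal L_K=\{\inf_KL\ge\nu\}$. The mean squared error bound $\Delta^{2/3}$ of [Chorowski, 2014] holds on $\mathcal L_K$, where $K$ is an interval around the point of estimation. So the loss concerns one point, while the event concerns a whole interval. What is gained from the rest of $K$, and what would another set give?

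Moments do not see the difference (Corollary 4), but error probabilities do. We study
$$R_N(\delta,K)=\inf_{\tilde\sigma}\sup_{(\sigma,b)\in\Theta^*}\mathbb P_{\sigma,b}\big(\mathcal L_K,\ |\tilde\sigma-\sigma(0)|>\delta\big),$$
where $\tilde\sigma$ runs over all measurable functions of $\mathbf X$. Our assumption is:

**(A)** $\delta=\delta_N\to0$ and $N\delta^3\to\infty$. The compact set $K$, which may depend on $N$, satisfies $0\in K\subset K^*$ for a fixed compact set $K^*$ with $\nu|K^*|<1$.

The last condition is natural, since $\mathcal L_K$ is empty if $\nu|K|\ge1$. Theorem 1 identifies $-\log R_N$ with a capacity of $K$. Under (A) it gives the following.

| Set $K$ | Range | $-\log R_N(\delta,K)$ |
|---|---|---|
| fixed interval around $0$ | all $\delta$ | $\sim\frac{2\nu}{3M^3}N\delta^3$ |
| $\{0\}$ | $\delta\ll N^{-1/4}$ | $\sim\frac{2\nu}{3M^3}N\delta^3$ |
| $\{0\}$ | $\delta\gg N^{-1/4}$ | $\sim\nu\sqrt{2N}\,\delta$ |
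| fixed regular set of dimension $d\in(0,1)$ | $\delta\gg N^{-1/4}$ | $\asymp N^{(1+d)/2}\delta^{1+2d}$ |

The third line has a simple heuristic explanation when $\sigma\approx1$. At an exponential cost $\nu^2/(2T)$, the path can collect local time $\nu$ at $0$ within time $T$ and then leave. Only $NT$ informative observations remain, and an error $\delta$ costs $NT\delta^2$. The smallest total cost is $\nu\sqrt{2N}\delta$.

## Local time and capacity.

For a bounded, compactly supported $\lambda\ge0$ define
$$\mathcal E_\lambda(u)=\int\big(\tfrac12u'^2+\lambda u^2\big),\qquad c(\lambda,K)=\inf\{\mathcal E_\lambda(u):u\in H^1_{loc},\ u\ge1\text{ on }K\}.$$
With the triangular weight $g_\delta(y)=(\delta-M|y|)_+$, put
$$\operatorname{Cap}_s(q,K)=s^2\,c(Nq/s^4,K),\qquad \mathcal C_K(\delta)=\inf_{m\le s\le M}\operatorname{Cap}_s(g_\delta^2,K).$$
The quantity $\operatorname{Cap}_s(q,K)$ is increasing in $q$ and in $K$.

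**Lemma 1.** *Let $K\ni0$ be compact, $\lambda\le k^2/2$, and $\lambda=0$ outside $[-h,h]$. Then $c(\lambda,K)$ is attained by a function $u$ that equals $1$ on $K$ and is constant on either side of the convex hull of $K\cup[-h,h]$. Moreover*
$$e^{-kh}\le u\le1,\qquad |u'|\le ku,\qquad \tfrac12u''=\lambda u-\mu,$$
*where $\mu$ is a positive measure on $K$ of mass $c(\lambda,K)$.*

*Proof.* Truncating $u$ to $[0,1]$ and extending it by constants outside the hull do not increase the energy. So a minimiser with these properties exists by weak compactness. Nonnegative variations show that $\mu=\lambda u-\frac12u''\ge0$. Variations supported off $K$ show that $\mu$ is carried by $K$. Integration against $u$ gives its mass.

On $K$ we have $u'=0$ almost everywhere. On each component of $K^c$ the function $u$ is convex and has a critical point $z_0$. There
$$u'(z)^2=\int_{z_0}^z4\lambda uu'\le k^2u(z)^2.$$
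Hence $u\ge e^{-kh}$ on $[-h,h]$. On each remaining half-line $u$ is concave and eventually constant, so it is at least its value at the endpoint. □

For $K=\{0\}$ and a constant potential on $[-h,h]$, the minimiser is a hyperbolic cosine on each side of $0$. This gives
$$\operatorname{Cap}_s\big(a^2\mathbf 1_{[-h,h]},\{0\}\big)=\sqrt{2N}\,a\tanh\big(\sqrt{2N}\,ah/s^2\big).\tag{1}$$
In particular, $\mathcal C_K(\delta)\gtrsim\min(\sqrt N\delta,N\delta^3)$.

Let $F(y)=\int_0^y dz/\sigma(z)$ and $B=F(X)$. The occupation density of $B$ satisfies $L^B(F(y))=\sigma(y)L(y)$. Denote by $\tilde{\mathbb P}_\sigma$ the law under which $B$ is a Brownian motion started at $F(x_0)$.

**Lemma 2.** *For $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, for all $(\sigma,b)\in\Theta^*$ and all events $A$ determined by $(X_t)_{t\le1}$,*
$$\mathbb P_{\sigma,b}(A)\le C_\epsilon\tilde{\mathbb P}_\sigma(A)^{1-\epsilon},\qquad \tilde{\mathbb P}_\sigma(A)\le C_\epsilon\mathbb P_{\sigma,b}(A)^{1-\epsilon}.$$

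*Proof.* Under $\mathbb P_{\sigma,b}$ the process $B$ has unit diffusion coefficient and the uniformly bounded drift $b/\sigma-\sigma'/2$. Both Girsanov densities therefore have uniformly bounded moments of every order. Apply Hölder's inequality. □

## Deviations of the estimators.

**Theorem 1.** *Assume (A) and let $\epsilon\in(0,1)$. For all large $N$,*
$$(1-\epsilon)\,\nu\,\mathcal C_K\big((1-\epsilon)\delta\big)\ \le\ -\log R_N(\delta,K)\ \le\ (1+\epsilon)\,\nu\,\mathcal C_K\big((1+\epsilon)\delta\big).$$
*The left inequality is achieved by $\hat\sigma_g$ with $g=g_{(1-\epsilon/2)\delta}$, which depends on neither $K$ nor $\nu$.*

The sequence $\delta_N$ is arbitrary. By a diagonal argument, there is therefore $\delta_0(\epsilon)>0$ such that the inequalities hold whenever $\delta\le\delta_0$ and $N\delta^3\ge1/\delta_0$. This includes small fixed $\delta$. We do not determine the exact exponent for fixed $\delta$.

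**Notation.** Inequalities are meant for large $N$. Constants may depend on $m,M,\nu,K^*,x_0$ and on fixed auxiliary parameters. They are uniform in $(\sigma,b)$, $K$ and $n$. We write $I_n=[t_n,t_{n+1}]$. In calculations on one step $I_n$, expectations and norms $\|\cdot\|_p$ are conditional on the past at $t_n$, and the index $n$ is dropped. Note that (A) implies $\sqrt\Delta\log N=o(\delta)$.

The theorem follows from two propositions.

**Proposition 1.** *Assume (A) and let $\epsilon\in(0,1)$. Let $g$ be even and nonincreasing in $|y|$, with $0\le g\le g_\delta\mathbf 1_{[-h,h]}$ and $h\le\delta/M$. Put $g_-(y)=g(|y|+M\sqrt\Delta\log N)$. Then, with $s=\sigma(0)$,*
$$\log\mathbb P_{\sigma,b}\big(\mathcal L_K,\ |\hat\sigma_g-s|>(1+\epsilon)\delta\big)\le-(1-\epsilon)\nu\operatorname{Cap}_s(g_-^2,K)+C(1+\sqrt N\delta h).$$

*Proof.* We work under $\tilde{\mathbb P}_\sigma$.

**1 (Reduction to a sum)** Let $Z_n=(B_{t_{n+1}}-B_{t_n})/\sqrt\Delta$. By the mean value theorem, $X_{t_{n+1}}-X_{t_n}=\sqrt\Delta S_nZ_n$ with $S_n\in[m,M]$ and $|S_n-\sigma(X_{t_n})|\le M^2\sqrt\Delta|Z_n|$. Put
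$$s_\pm=s\pm(1+\epsilon)\delta,\qquad w_n=g(X_{t_n})/s,\qquad \xi_n=\pm w_n\big(S_n^2Z_n^2/s_\pm^2-1\big).$$
If $|\hat\sigma_g-s|>(1+\epsilon)\delta$, then $\sum\xi_n\ge0$ for one of the two signs. This includes the case of a zero denominator. Fix the sign.

When $w_n>0$, we have $|\sigma(X_{t_n})-s|\le\delta-g(X_{t_n})$. So $a_n=\pm(\sigma^2(X_{t_n})/s_\pm^2-1)$ satisfies
$$a=O(\delta),\qquad a+2w\le-2\epsilon\delta/s+O(\delta^2).\tag2$$
Furthermore,
$$\xi=w\big[\pm(Z^2-1)+aZ^2+O(\sqrt\Delta|Z|^3)\big],\qquad|\xi|\le Cw(1+Z^2).\tag3$$

**2 (The tilting density)** Fix a small $\rho>0$ and let $K_\rho=K\cap[-\rho,\rho]$. Apply Lemma 1 to the set $F(K_\rho)$, with
$$\lambda=N(g_-\circ F^{-1})^2/s^2,\qquad k=\sqrt{2N}\delta/m.$$
The function $\beta=u'/u$ satisfies $|\beta|\le k$ and $\beta'=(2\lambda-\beta^2)\,dz-2\mu$. Let $\Lambda_n$ be the $\mu$-integral of the local time gained by $B$ during $I_n$, and let $J_n=\int_{I_n}\lambda(B_t)dt$. The Itô-Tanaka formula for $\log u$ gives
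$$D_n:=\exp\Big(\int_{I_n}\beta(B_t)dB_t-\frac12\int_{I_n}\beta^2(B_t)dt\Big)=\frac{u(B_{t_{n+1}})}{u(B_{t_n})}\,e^{\Lambda_n-J_n}.\tag4$$
Since $k\sqrt\Delta=O(\delta)$, it follows that for every $p$
$$\|D-1\|_p+\|\Lambda\|_p=O(\delta),\qquad\Big\|D-1-\int_I\beta\,dB\Big\|_2=O(\delta^2).$$

Let $p_t$ be the heat kernel. Write $Z^2-1=\frac2\Delta\int_I(B_t-B_{t_n})dB_t$. The Itô isometry and Gaussian integration by parts yield
$$\Big|\mathbb E\Big[(Z^2-1)\int_I\beta\,dB\Big]\Big|=\Big|\frac2\Delta\int_0^\Delta t\int p_t(z-B_{t_n})\,\beta'(dz)\,dt\Big|\le2k^2\Delta+4\,\mathbb E\Lambda.$$
Also $\mathbb E[D\Lambda]=\mathbb E\Lambda+O(\delta^2)$. Therefore
$$|\mathbb E[D(Z^2-1)]|\le4\,\mathbb E[D\Lambda]+O(\delta^2).\tag5$$

**3 (One step)** Set $U=\xi+w^2-4w\Lambda$. By (3) and (5),
$$\mathbb E[DU]\le w\big(a+w+O(\delta^2+\sqrt\Delta)\big),\qquad \mathbb E[DU^2]=w^2(2+O(\delta)),\qquad \mathbb E[DU_+^3e^{U_+}]=O(w^3).$$
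We use $e^U\le1+U+U^2/2+U_+^3e^{U_+}$ and then (2):
$$\mathbb E[De^U]\le1+w\big(a+2w+O(\delta^2+\sqrt\Delta)\big)\le1.$$
For $w=0$ this bound is immediate.

By the definition of $g_-$, we have $J\le w^2$ unless $\sup_{t\in I}|B_t-B_{t_n}|>\sqrt\Delta\log N$. That event has probability smaller than any power of $\Delta$, and $J=O(\delta^2)$ always. The Cauchy-Schwarz inequality now gives
$$\mathbb E\big[De^{\xi+J-4w\Lambda}\big]\le1+\Delta.$$

**4 (Conclusion)** Multiply over $n$ and use (4):
$$\mathbb E\Big[\frac{u(B_1)}{u(B_0)}\exp\Big(\sum\xi_n+\big(1-\tfrac{4\delta}m\big)\int L^Bd\mu\Big)\Big]\le e.$$
The ratio is at least $e^{-kh/m}$. On $\mathcal L_K$ we have $L^B\ge(s-M\rho)\nu$ on $F(K_\rho)$. Hence
$$\log\tilde{\mathbb P}_\sigma\Big(\mathcal L_K,\sum\xi_n\ge0\Big)\le1+\frac{kh}m-(1-C\rho)\,\nu s\,c(\lambda,F(K_\rho)).$$
The function $u\circ F$ is constant on either side of $[-\rho,\rho]$. Changing variables in the energy therefore gives
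$$s\,c(\lambda,F(K_\rho))\ge(1-C\rho)\operatorname{Cap}_s(g_-^2,K_\rho).$$
In these two displays $C$ does not depend on $\rho$.

Finally, take the maximum of a minimiser for $K_\rho$ and a ramp rising from $0$ at $|y|=\rho/2$ to $1$ at $|y|=\rho$. This shows that $\operatorname{Cap}_s(g_-^2,K)\le\operatorname{Cap}_s(g_-^2,K_\rho)+C/\rho$. Choose $\rho$ small and apply Lemma 2. □

**Proposition 2.** *Assume (A), and fix $s\in(m,M)$ and $\epsilon\in(0,1)$. Let $\delta/M\le h\to0$. Let $g\in C^1$ vanish outside $[-h,h]$ and satisfy $0\le g\le2\delta$, $|g'|\le M$. Put*
$$\sigma_\pm=s\pm g,\qquad q=g^2+\epsilon\delta^2\mathbf 1_{\{|y|\le(1+\epsilon)h\}}.$$
*Then, for large $N$ and all Borel sets $A$,*
$$\mathbb P_{\sigma_+,0}(\mathcal L_K,\mathbf X\in A)+\mathbb P_{\sigma_-,0}(\mathcal L_K,\mathbf X\notin A)\ge\exp\big(-(1+\epsilon)\nu\operatorname{Cap}_s(q,K)\big).$$

The two laws of the continuous path are singular on the paths that matter, and $\mathcal L_K$ is not observed. We construct one atypical law for the sample that makes $\mathcal L_K$ likely under both hypotheses.

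*Proof.* Dividing $X$ by $s$ leaves $\nu\operatorname{Cap}_s(q,K)$ and $\nu|K^*|$ unchanged, so we assume $s=1$. Put
$$\lambda=Nq,\qquad c=c(\lambda,K),\qquad k=4\sqrt N\delta,\qquad\omega=k\sqrt h.$$
By (1), $c\gtrsim\min(k,k^2h)$. Consequently
$$\omega\to\infty,\qquad\omega=o(c),\qquad\omega=o(\sqrt N).\tag6$$
Fix a small $\eta>0$. Let $x_-=\min(K^*\cup\{x_0\})$ and $x_+=1+\max(K^*\cup\{x_0\})$.

**1 (The profile)** Let $u$ be given by Lemma 1. Let $v_1=e^{-j\operatorname{dist}(\cdot,K^*)}$, with $j$ fixed so large that $\nu\int v_1^2<1$. Define
$$v_0=\max\big(\min(u,v_1),\ \omega^{-1/2}\big).$$
Then $v_0=1$ on $K$, the function $\log v_0$ is $k$-Lipschitz, and
$$\mathcal E_\lambda(v_0)\le c+\tfrac12\int v_1'^2+\omega^{-1}\int\lambda=c+O(\omega).$$

Let $v=e^\eta\,v_0*\chi$, where $\chi$ is a fixed smooth probability density rescaled to $[-\eta/k,\eta/k]$. Then $v_0\le v\le e^{2\eta}v_0$. For small $\eta$,
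$$\omega^{-1}\le v^2\le2,\qquad\mathcal E_\lambda(v)\le e^{5\eta}c,\qquad(1+3\eta)\nu\int_{x_--2}^{x_+}v^2<1.\tag7$$
The function $\beta=v'/v$ satisfies $|\beta|\le k$ and $|\beta'|\le Ck^2$.

**2 (The good set)** Under $\mathbb P_0$, let $Y$ be a Brownian motion from $x_0$. Let $T$ be its hitting time of $x_+$, and let $\tau$ be the first multiple of $\Delta$ with $\tau\ge T$. Let $\mathbb Q$ be the law under which
$$dY_t=\beta(Y_t)\mathbf 1_{\{t<\tau\}}dt+dW_t.$$
Up to time $T$, the function $\theta(y)=\int_y^{x_+}v^{-2}$ is a scale function, and $\theta(-\infty)=\infty$. So the local time of $Y$ at time $T$ is
$$L_T^Y(y)=v^2(y)\,\ell(\theta(y)),\qquad y\le x_+,$$
where $\ell$ is the total local time of a Brownian motion started at $\theta(x_0)$ and killed at $0$. By the Ray-Knight theorem [Rogers and Williams, 2000, VI.52], $\ell$ is a squared Bessel process started at $0$. Its dimension is $2$ on $[0,\theta(x_0)]$ and $0$ afterwards.

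Let $\mathcal R$ be the event that

- $\ell\le(1+3\eta)\nu$ everywhere and $\ell(\theta(x_-)+1)=0$;
- $\ell\ge(1+2\eta)\nu$ on $[1/2,\theta(x_-)]$;
- $|Y_t-x_+|\le1/2$ for $T\le t\le T+1$.

We have $1/2\le\theta(x_0)\le\theta(x_-)\le C\omega$. Each of the following moves of $\ell$ has probability bounded below: entering the middle third of the band $[(1+2\eta)\nu,(1+3\eta)\nu]$ at time $1/2$; staying in the band for a further time at most one and ending in its middle third; being absorbed within the last unit of time. All of them can be made without exceeding the upper level. The third condition has conditional probability bounded below, since $k\Delta\to0$. The Markov property gives
$$\mathbb Q(\mathcal R)\ge e^{-C\omega}.\tag8$$

On $\mathcal R$, the function $L_T^Y$ vanishes to the left of $x_--2$, so $T=\int L_T^Y<1$ by (7). Moreover $L_T^Y\le4\nu$ everywhere and $L_1^Y\ge(1+2\eta)\nu$ on $K$. The occupation formula and (7) give
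$$\frac12\int_0^\tau\beta^2(Y_t)dt+\int_0^1\lambda(Y_t)dt\le(1+3\eta)\nu\,\mathcal E_\lambda(v)+k^2\Delta\le e^{8\eta}\nu c+1.\tag9$$

**3 (Likelihood ratios)** All densities refer to the time interval $[0,1]$. Apply Markov's inequality to the exponential martingale of $\eta\int_0^{\cdot\wedge\tau}\beta\,dW$. Outside an event of $\mathbb Q$-probability $e^{-\eta^2c}$,
$$\log\frac{d\mathbb Q}{d\mathbb P_0}\le\frac{1+\eta}2\int_0^{\tau\wedge1}\beta^2(Y_t)dt+\eta c.\tag{10}$$

Put $Z_n=(Y_{t_{n+1}}-Y_{t_n})/\sqrt\Delta$. On one step, the conditional density $D$ of $\mathbb Q$ with respect to $\mathbb P_0$ satisfies $\|D-1\|_p=O(\delta)$. Since $|\beta'|\le Ck^2$, also
$$\big\|D-1-\mathbf 1_{\{t_n<\tau\}}\beta(Y_{t_n})\sqrt\Delta Z\big\|_2=O(\delta^2).\tag{11}$$

Fix a sign and let $F_\pm(y)=\int_0^ydz/\sigma_\pm(z)$. The log-ratio of the transition densities under $\tilde{\mathbb P}_{\sigma_\pm}$ and $\mathbb P_0$ is
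$$\psi_n=-\log\sigma_\pm(Y_{t_{n+1}})-\frac{(F_\pm(Y_{t_{n+1}})-F_\pm(Y_{t_n}))^2}{2\Delta}+\frac{Z_n^2}2.$$
With $\gamma=g(Y_{t_n})$, we have $|\psi|\le C\delta(1+Z^2)$ and
$$\psi=\pm\gamma(Z^2-1)+O\big((\delta^2+\sqrt\Delta)(1+|Z|^3)\big).$$
Expanding the identity $\mathbb E_0e^\psi=1$ gives $\mathbb E_0\psi=-\gamma^2+o(\delta^2)$. By (11) and $\mathbb E_0[Z(Z^2-1)]=0$, the same expansion holds for $\mathbb E_{\mathbb Q}\psi$.

Let $V_n=-\psi_n-\int_{I_n}\lambda(Y_t)dt$. There are two cases.

- If $|Y_{t_n}|\le(1+\epsilon/2)h$, then $\mathbb E_{\mathbb Q}\int_I\lambda(Y_t)dt=\gamma^2+\epsilon\delta^2+o(\delta^2)$. Thus $\mathbb E_{\mathbb Q}e^{\eta V}\le1-\eta\epsilon\delta^2/2+C\eta^2\delta^2$. Here $C$ does not depend on $\eta$, because $|V|\le C\delta(1+Z^2)$ and $|\beta|\sqrt\Delta\le4\delta$. For small $\eta$ the bound is at most $1$.
- Otherwise $\psi=0$ unless $|Z|\ge\epsilon h\sqrt N/2\ge N^{1/6}$. Thus $\mathbb E_{\mathbb Q}e^{\eta V}\le1+\Delta$.

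Hence $\mathbb Q(\sum V_n>\eta c)\le e^{1-\eta^2c}$. Combine this with (9) and (10). On $\mathcal R$, outside an event of probability $Ce^{-\eta^2c}$, we obtain for both signs
$$\sum\psi_n-\log\frac{d\mathbb Q}{d\mathbb P_0}\ge-(1+\eta)(e^{8\eta}\nu c+1)-2\eta c.\tag{12}$$

**4 (Local time under the two hypotheses)** Enlarge the space, and construct $B^\pm$ by joining the points $F_\pm(Y_{t_n})$ with independent Brownian bridges. Let $\tilde L_\pm(y)$ be the local time of $B^\pm$ at level $F_\pm(y)$ and time one. Write $\mathbf Y$ for the sample of $Y$. By construction,
$$\tilde{\mathbb P}_{\sigma_\pm}(\mathcal L_K,\mathbf X\in A)=\mathbb E_{\mathbb Q}\Big[e^{\sum\psi_n}\frac{d\mathbb P_0}{d\mathbb Q}\,;\ \tilde L_\pm\ge\nu\sigma_\pm\text{ on }K,\ \mathbf Y\in A\Big].\tag{13}$$
We claim that for some $\kappa>0$
$$\mathbb Q\Big(\mathcal R,\ \inf_K\tilde L_\pm<(1+\eta)\nu\Big)\le e^{-\kappa\sqrt N}.\tag{14}$$

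*A fixed level.* Fix $y\in K$. Let $\sqrt\Delta\,\alpha_n$ be the local time gained during $I_n$ by $Y$ at $y$, and $\sqrt\Delta\,\tilde\alpha_n$ that gained by $B^\pm$ at $F_\pm(y)$. Put $a=(Y_{t_n}-y)/\sqrt\Delta$.

The local time at zero of a unit Brownian bridge from $a$ to $a'$ exceeds $l\ge0$ with probability
$$\exp\Big(-\tfrac12\big[(|a|+|a'|+l)^2-(a-a')^2\big]\Big)\le e^{-2(aa')_+-l^2/2};\tag{15}$$
see [Pitman, 1999]. Under $\mathbb P_0$ and given $Z$, this describes $\alpha$ with $a'=a+Z$. It also describes $\tilde\alpha$, after multiplying $a$ and $a'$ by factors $1+O(\delta)$. Splitting according to whether $|Z|\le|a|/2$, we get
$$\mathbb P_0(\alpha>l)+\mathbb P_0(\tilde\alpha>l)\le6e^{-a^2/8-l^2/2}.$$
Use this bound for large $|a|$, and continuity of (15) with dominated convergence for bounded $a$. It follows that $|\mathbb E_0(\alpha-\tilde\alpha)|=o(1)e^{-|a|}$, uniformly in $a$. Since $\|D-1\|_2=O(\delta)$, the same holds under $\mathbb Q$.

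Now define
$$\zeta_n=\frac1\Delta\int_{I_n}e^{-|Y_t-y|/\sqrt\Delta}dt,\qquad V_n'=\alpha_n-\tilde\alpha_n-\frac\eta{40}\zeta_n.$$
We have $\mathbb E_{\mathbb Q}\zeta\gtrsim e^{-|a|}$, and every $\mathbb Q$-norm of $\zeta$ is $O(e^{-|a|})$. With the tail bounds above and Hölder's inequality, this gives
$$\mathbb E_{\mathbb Q}V'\le-C^{-1}e^{-|a|},\qquad\mathbb E_{\mathbb Q}\big[V'^2e^{V'_+}\big]\le Ce^{-|a|}.$$
Thus $\mathbb E_{\mathbb Q}e^{\kappa_0V'}\le1$ for a small constant $\kappa_0>0$. For some $\kappa_1>0$ it follows that
$$\mathbb Q\Big(\sqrt\Delta\sum V_n'>\eta\nu/4\Big)\le e^{-2\kappa_1\sqrt N}.$$
On $\mathcal R$, the occupation formula gives $\sqrt\Delta\sum\zeta_n\le2\sup L_T^Y+o(1)\le9\nu$. So on $\mathcal R$, outside the exceptional event,
$$\tilde L_\pm(y)\ge L_1^Y(y)-\eta\nu/2\ge(1+3\eta/2)\nu.$$

*All levels.* Take a union bound over a net in $K$ of mesh $e^{-\kappa_1\sqrt N}$ and size $O(e^{\kappa_1\sqrt N})$. It remains to interpolate. The spatial $\frac14$-Hölder seminorm of Brownian local time at a fixed time has moments of all orders [Barlow and Yor, 1982].

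Consider a unit bridge with displacement $z$. Each of its halves, the second one reversed in time, has density at most $\sqrt2e^{z^2/2}$ with respect to Wiener measure. By Hölder's inequality, the expected seminorm for the bridge is at most $Ce^{z^2/8}$. Our rescaled bridges have $|z|\le(1+O(\delta))|Z_n|$, so this bound has bounded $\mathbb Q$-expectation. The seminorm of $\tilde L_\pm$ therefore has expectation $O(N)$. By Markov's inequality, interpolation loses more than $\eta\nu/2$ with probability $O(Ne^{-\kappa_1\sqrt N/4})$. This proves (14).

**5 (Conclusion)** By (6), all exceptional probabilities are negligible compared with (8). So, with $\mathbb Q$-probability at least $\frac12e^{-C\omega}$, both (12) and $\inf_K(\tilde L_\pm-\nu\sigma_\pm)\ge0$ hold for both signs. Add (13) for $(\sigma_+,A)$ and for $(\sigma_-,A^c)$. The sum is at least
$$\tfrac12\exp\big(-C\omega-(1+\eta)(e^{8\eta}\nu c+1)-2\eta c\big).$$
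Choose $\eta$ small, recall that $\omega=o(c)$, and apply Lemma 2. □

*Proof of Theorem 1.* For the left inequality, apply Proposition 1 with $(1-\epsilon/2)\delta$ and $\epsilon/2$ in place of $\delta$ and $\epsilon$, and with the triangular weight. Then $g_-\ge g_{(1-\epsilon)\delta}$. The remainder $C(1+\sqrt N\delta^2)$ is $o(\min(\sqrt N\delta,N\delta^3))$ and can be absorbed.

For the right inequality, put $\epsilon'=\epsilon^2/6$ and $h=(1+\epsilon')\delta/M$. Mollifying $g_{(1+\epsilon'/2)\delta}$ gives $g\in C^1$ with
$$0\le g\le g_{(1+\epsilon')\delta},\qquad|g'|\le M,\qquad g(0)>\delta.$$
The function $q$ of Proposition 2, formed with $\epsilon'$, satisfies $q\le g_{(1+\epsilon)\delta}^2$. Given $\tilde\sigma$, take $A=\{\tilde\sigma\le s\}$. The error exceeds $\delta$ on $A$ under $\sigma_+$, and on $A^c$ under $\sigma_-$. Hence
$$-\log R_N\le\log2+(1+\epsilon')\nu\operatorname{Cap}_s(g^2_{(1+\epsilon)\delta},K).$$
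Since $\operatorname{Cap}_s\le\max(s/s',s'/s)^2\operatorname{Cap}_{s'}$, it suffices to let $s$ run over a fine finite net in $(m,M)$. □

## Intervals, fractals and a single point.

Let $\Psi=I_{3/4}/I_{-1/4}$ be the ratio of modified Bessel functions. Then $\Psi(z)\sim2z/3$ as $z\to0$, and $\Psi(z)\to1$ as $z\to\infty$.

**Corollary 1.** *Assume (A) with $K=[-r,r]$, where $r=r_N\ge0$. Put $\delta_r=(\delta-Mr)_+$. Then*
$$-\log R_N(\delta,K)\sim\nu\Big[\frac{2N}{3M^3}(\delta^3-\delta_r^3)+\sqrt{2N}\,\delta_r\,\Psi\Big(\sqrt{\frac N2}\,\frac{\delta_r^2}{M^3}\Big)\Big].$$

*Proof.* Testing with $u(\cdot/a)$ shows that $\mathcal C_K(a\delta)\le a^3\mathcal C_K(\delta)$ for $a\ge1$. So Theorem 1 gives $-\log R_N\sim\nu\mathcal C_K(\delta)$.

The set $K$ contributes $2N(\delta^3-\delta_r^3)/(3Ms^2)$ to $\operatorname{Cap}_s$. For $r<|y|<\delta/M$, put $x=\delta/M-|y|$. In this variable the minimiser solves $u''=2NM^2s^{-4}x^2u$, with zero derivative at $x=0$. It is thus proportional to $z^{1/4}I_{-1/4}(z)$, where $z=\sqrt{N/2}\,Mx^2/s^2$. Since $(z^{1/4}I_{-1/4})'=z^{1/4}I_{3/4}$, the two sides together contribute
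$$s^2|u'(r+)|=\sqrt{2N}\,\delta_r\,\Psi\big(\sqrt{N/2}\,\delta_r^2/(Ms^2)\big).$$
Finally, $\Psi'=1-\Psi/(2z)-\Psi^2$. At a first zero of $\Psi'$ we would have $\Psi''=\Psi/(2z^2)>0$, which is impossible. So $\Psi$ is increasing, and the infimum over $s$ is attained at $s=M$. □

Call $K$ *$d$-regular* if it carries a measure $\pi$ with $\pi([y-r,y+r])\asymp r^d$ for $y\in K$ and $0<r\le1$.

**Corollary 2.** *Let $K\ni0$ be a fixed compact $d$-regular set with $0<d<1$. Under (A), and also for small fixed $\delta$ and large $N$,*
$$-\log R_N(\delta,K)\asymp\min\big(N\delta^3,\ N^{(1+d)/2}\delta^{1+2d}\big).$$

*Proof.* Let $k=\sqrt N\delta$. If $k\delta\le1$, then (1) and the test function $u=1$ give $\mathcal C_K(\delta)\asymp N\delta^3$.

Suppose $k\delta>1$. By regularity there are $\gtrsim(k\delta)^d$ disjoint intervals of length $\asymp1/k$, centred in $K$, on which $g_\delta\ge\delta/2$. Each contributes $\gtrsim k$ to the energy, by (1). Conversely, test with the maximum of
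$$\big(1-k\operatorname{dist}(\cdot,K\cap[-2\delta/M,2\delta/M])\big)_+$$
and a ramp rising from $0$ at $|y|=\delta/M$ to $1$ at $|y|=2\delta/M$. Its energy is $\lesssim k(k\delta)^d+1/\delta\lesssim k(k\delta)^d$. Apply Theorem 1. □

At a single point and for $\delta\gg N^{-1/4}$, the original estimator is exactly optimal, and further smoothness does not help.

**Corollary 3.** *Let $\delta\to0$ and $N^{1/4}\delta\to\infty$. The estimator $\hat\sigma_{FZ}$ with bandwidth $h=\Delta^{1/4}$ satisfies*
$$-\log\sup_{(\sigma,b)\in\Theta^*}\mathbb P_{\sigma,b}\big(L(0)\ge\nu,\ |\hat\sigma_{FZ}-\sigma(0)|>\delta\big)\sim\nu\sqrt{2N}\,\delta.$$
*No estimator has an asymptotically larger exponent. This remains true if $b=0$ and $|\sigma^{(j)}|\le M$ for $1\le j\le p$, for any fixed $p$.*

*Proof.* Apply Proposition 1 with $\delta'=\delta/(1+\epsilon)$ in place of $\delta$, and with $g=(\delta'-Mh)\mathbf 1_{(-h,h)}$. We have $h=o(\delta)$ and $\sqrt N\delta h\to\infty$, so the capacity is $(1+o(1))\sqrt{2N}\delta'$ by (1).

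For the converse, take a smooth $\phi$ supported in $[-1,1]$ with $0\le\phi\le\phi(0)=1$. Apply Proposition 2 with $h=\delta^{1/(p+1)}$ and $g=(1+\epsilon)\delta\,\phi(\cdot/h)$. The first $p$ derivatives of $g$ tend to zero uniformly. Since $q\le(1+2\epsilon)^2\delta^2$, formula (1) bounds the capacity by $(1+2\epsilon)\sqrt{2N}\delta$. Test as in the proof of Theorem 1, and let $\epsilon\to0$. □

**Corollary 4.** *For $h=\Delta^{1/3}$ and every $p\ge1$,*
$$\sup_{(\sigma,b)\in\Theta^*}\mathbb E_{\sigma,b}\big[\mathbf 1_{\{L(0)\ge\nu\}}\,|\hat\sigma_{FZ}^2\wedge M^2-\sigma^2(0)|^p\big]\le C_p\Delta^{p/3}.$$

*Proof.* Use Proposition 1 with the box weight, formula (1), and the diagonal argument after Theorem 1. For some $\delta_0,\kappa>0$ and all $\Delta^{1/3}/\delta_0\le\delta\le\delta_0$,
$$\mathbb P_{\sigma,b}\big(L(0)\ge\nu,\ |\hat\sigma_{FZ}-\sigma(0)|>\delta\big)\le Ce^{-\kappa N^{1/3}\delta}.$$
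The truncated loss is bounded, so integration in $\delta$ gives the claim. □

## Earlier results.

The mixed normal limit of the estimator is due to [Florens-Zmirou, 1993]; see also [Jacod, 2000]. Minimax rates on events where the local time is bounded below go back to [Hoffmann, 1999] and [Hoffmann, 2001]. Related risk bounds appear in [Chorowski, 2014], [Chorowski, 2018] and [Ella-Mintsa, 2025]. These works concern limit laws or the order of moments. The use of Girsanov's theorem to remove the drift in Lemma 2 follows the corollary of [Chorowski, 2014].

The minimax deviation criterion, and its solution for Gaussian regression over a Lipschitz class, are due to [Korostelev, 1996]. A general theory is given in [Puhalskii and Spokoiny, 1998]. The triangular weight is taken from that setting, and the first line of our table is the diffusion analogue of the regression result. Large and moderate deviations of realised variance are studied in [Djellout et al., 1999] and [Kanaya and Otsu, 2012]. That statistic uses all $N$ increments wherever the path goes. The change of drift by $u'/u$ is the classical device of [Donsker and Varadhan, 1975].

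To our knowledge, the capacity formula, the transition at $\delta\asymp N^{-1/4}$ and the speeds $N^{(1+d)/2}$ are new.
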